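\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cmll}
\usepackage{enumitem}
\setlist[itemize]{noitemsep}
\setlist[enumerate]{noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\out}{\mathsf{out}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\NE}{\textsf{NE}}
\newcommand{\RE}{\textsf{RE}}
\newcommand{\RC}{\textsf{RC}}
\newcommand{\lineg}{{\sim}}
\newcommand{\srule}[3]{\dfrac{#1}{#2}\,{\scriptstyle\mathrm{#3}}}

\title{A Short Proof of PSPACE-Completeness\\
for Individual Resource Games over MALL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an individual resource game, agents pool some of what they own, and each
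hopes that her goal can be derived from the pool. Troquard studied three
decision problems about these games: recognizing a Nash equilibrium, rational
elimination, and rational construction. He proved that all three are
\PSPACE-complete for propositional multiplicative and additive Linear Logic
(MALL), with or without weakening, under dichotomous or parsimonious
preferences.

We give a short proof that treats the twelve cases together. One reduction
from quantified Boolean formulas to games with one player and one resource
gives the lower bounds, and exhaustive search gives the upper bounds. We do
not assume that MALL is \PSPACE-complete. We rely only on cut elimination and
on the \PSPACE-completeness of quantified Boolean formulas.
\end{abstract}

\section{Introduction}

Agents who share resources must decide how much to contribute. An authority
may wish to know whether their decisions are stable, and whether moving
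resources between them would change the answer. Troquard~\cite{Troquard}
modelled these questions with \emph{individual resource games}. His main
theorem says that the three resulting decision problems are \PSPACE-complete
when the resources are formulas of propositional MALL, linear or affine, and
the preferences are dichotomous or parsimonious. This paper gives a simpler
proof of that theorem (Theorem~\ref{thm:main} below).

\paragraph{Logic: choosing by giving back.}
The proof in~\cite{Troquard} imports the \PSPACE-hardness of provability. We
derive it from a direct encoding of quantified Boolean formulas. The
difficulty in such an encoding is to make the prover fix an existential
variable at the right moment, without writing the rest of the formula twice.
The usual remedy is a system of auxiliary atoms that controls the order of the
rules. Here a single tensor does the job.
\begin{quote}\itshape
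To make the prover choose a value for $x$, hand her two tokens, one for true
and one for false, and ask for one of them back. The token she keeps is her
choice.
\end{quote}
Between two steps she holds only atoms, so the encoding can be verified by
looking at the last logical rule of a proof.

\paragraph{Game theory: one game for all the problems.}
A lone player who wants $A$ and owns $A$ is content to contribute nothing
exactly when $A$ is provable. She cannot contribute less, so parsimony plays no
role. She has nobody to trade with, so redistribution plays none either. This
game already serves in two of the six lower bounds of~\cite{Troquard}. We
observe that it yields all six.

\paragraph{Outline.}
Section~\ref{sec:logic} proves what we need about provability.
Section~\ref{sec:games} recalls the games and the problems, and
Section~\ref{sec:prefs} establishes their lower and upper bounds. A reader who
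takes the complexity of MALL for granted, as~\cite{Troquard} does, needs only
the two proofs of Section~\ref{sec:prefs}. Section~\ref{sec:example}
illustrates the encoding. Section~\ref{sec:conclusions} draws the theorem and
discusses earlier work. Appendix~\ref{sec:rules} lists the sequent rules.

\section{Resources and Linear Logic}\label{sec:logic}

\subsection{Formulas and sequents}

Formulas of MALL are built from atoms and the units
$\mathbf{1},\bot,\top,\mathbf{0}$ with the connectives
$\lineg,\otimes,\parr,\multimap,\with,\oplus$. Units do not count as atoms. In
a sequent $\Gamma\vdash\Delta$, both sides are finite multisets of formulas. We
also write $\Gamma\vdash\Delta$ to assert that the sequent is provable. The
\emph{affine} logic has all the rules of Appendix~\ref{sec:rules}, and the
\emph{linear} logic has all but weakening~(W). Every statement below holds for
either logic.

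We use the cut elimination theorem: \emph{in either logic, every provable
sequent has a proof without the rule (cut)}. See~\cite{Girard} for the linear
logic and~\cite{Ono} for both. It tells us how a goal can be obtained from a
bag of atoms.

\begin{lemma}\label{lem:atoms}
Let $\Gamma$ be a multiset of atoms and let $p$ be an atom.
\begin{enumerate}[label=(\alph*)]
\item If $\Gamma\vdash p$, then $p\in\Gamma$, and in the linear case
  $\Gamma=\{p\}$.
\item $\Gamma\vdash A\with B$ iff $\Gamma\vdash A$ and $\Gamma\vdash B$.
\item $\Gamma\vdash A\oplus B$ iff $\Gamma\vdash A$ or $\Gamma\vdash B$.
\item $\Gamma\vdash A\otimes B$ iff $\Gamma_1\vdash A$ and $\Gamma_2\vdash B$
  for some splitting $\Gamma=\Gamma_1\uplus\Gamma_2$.
\item $\Gamma\vdash A\multimap B$ iff $\Gamma,A\vdash B$.
\end{enumerate}
\end{lemma}
\begin{proof}
The implications from right to left are the right rules of the connectives.
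For the others, take a cut-free proof of $\Gamma\vdash C$, where $C$ is the
formula in question, and delete the weakenings at its end, if any. The last
rule is now neither a weakening nor a left rule, since there are only atoms on
the left. So $C$ is still present, and the rule is (ax) if $C$ is an atom, and
the right rule for $C$ otherwise. This gives~(a). For (b)--(e), take the
premises of that rule and weaken the deleted atoms back into them (into just
one of them for $\otimes$R).
\end{proof}

\subsection{Sequent provability and its complexity}

By a \emph{QBF} we mean a sentence $\Phi=Q_1x_1\cdots Q_kx_k\,M$, where each
$Q_j$ is $\forall$ or $\exists$, the Boolean variables $x_j$ are distinct, and
$M$ is built from the literals $x_j,\bar x_j$ with $\land$ and $\lor$. Deciding
whether a QBF is true is \PSPACE-complete under polynomial-time many-one
reductions~\cite{SM}.

We regard $x$ and $\bar x$ as two unrelated \emph{atoms} of MALL. Writing
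$\ell$ for a literal, we define
\begin{align*}
T(\ell) &= \ell\otimes\top,\\
T(\psi\land\chi) &= T(\psi)\with T(\chi),\\
T(\psi\lor\chi) &= T(\psi)\oplus T(\chi),\\
T(\forall x\,\chi) &= (x\oplus\bar x)\multimap T(\chi),\\
T(\exists x\,\chi) &= x\multimap\bigl(\bar x\multimap
   ((x\oplus\bar x)\otimes T(\chi))\bigr).
\end{align*}
No subformula is translated twice, so $T(\Phi)$ has linear size and is
computable in polynomial time.

\begin{proposition}\label{prop:qbf}
A QBF $\Phi$ is true iff\/ $\emptyset\vdash T(\Phi)$.
\end{proposition}
\begin{proof}
Let $\psi$ be a subformula of $\Phi$. We identify an assignment to the
variables quantified outside $\psi$ with the set $\Gamma$ of the literals it
makes true. We show by induction on $\psi$ that, for every such $\Gamma$,
\[
\Gamma\vdash T(\psi)\quad\text{iff}\quad\psi\text{ is true under }\Gamma .
\]
The proposition is the case $\psi=\Phi$. The letters (a)--(e) refer to
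Lemma~\ref{lem:atoms}.

\emph{Literals.} If $\Gamma\vdash\ell\otimes\top$, then $\ell\in\Gamma$ by (d)
and (a). If $\ell\in\Gamma$, apply $\otimes$R to $\ell\vdash\ell$ and
$\Gamma\setminus\{\ell\}\vdash\top$.

\emph{Conjunction and disjunction.} Use (b), (c) and the induction hypothesis.

\emph{Universal quantifier.} By (e), $\Gamma\vdash T(\forall x\,\chi)$ iff
$\Gamma,x\oplus\bar x\vdash T(\chi)$. This holds iff
\[
\Gamma,x\vdash T(\chi)\quad\text{and}\quad\Gamma,\bar x\vdash T(\chi),
\]
by $\oplus$L in one direction, and by cuts with $x\vdash x\oplus\bar x$ and
$\bar x\vdash x\oplus\bar x$ in the other. Now apply the induction hypothesis.

\emph{Existential quantifier.} By (e) twice and then (d),
$\Gamma\vdash T(\exists x\,\chi)$ iff there is a splitting
$\Gamma\uplus\{x,\bar x\}=\Gamma_1\uplus\Gamma_2$ with
$\Gamma_1\vdash x\oplus\bar x$ and $\Gamma_2\vdash T(\chi)$. By the induction
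hypothesis, it suffices to show that such a splitting exists iff
\[
\Gamma,x\vdash T(\chi)\quad\text{or}\quad\Gamma,\bar x\vdash T(\chi).
\]
Given one of these two sequents, take $\Gamma_1=\{\bar x\}$ or
$\Gamma_1=\{x\}$ respectively. Given a splitting, we may assume by (c) and
symmetry that $\Gamma_1\vdash\bar x$. By (a), we have
$\Gamma_2=\Gamma\uplus\{x\}$ in the linear case, and
$\Gamma_2\subseteq\Gamma\uplus\{x\}$ in the affine case, where we can weaken.
Either way $\Gamma,x\vdash T(\chi)$.
\end{proof}

The matching upper bound is the usual proof search~\cite{LMSS}.

\begin{proposition}\label{prop:search}
Sequent provability is in \PSPACE.
\end{proposition}
\begin{proof}
Given a sequent, try in turn each instance of a rule other than (cut) that
concludes it, and test the premises recursively, reusing space. This is correct
by cut elimination. An instance is specified by a rule, a formula occurrence,
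and possibly a choice of immediate subformula or a splitting of the context.
So each call stores polynomially many bits. Every premise has fewer occurrences
of atoms, units and connectives than its conclusion, so the recursion has
linear depth.
\end{proof}

\section{Individual resource games and decision problems}\label{sec:games}

All the notions in this section are those of~\cite{Troquard}.

\begin{definition}
An \emph{individual resource game} $G^\epsilon$ has players $1,\dots,n$.
Player~$i$ has a formula $\gamma_i$ as her \emph{goal} and a finite multiset of
formulas $\epsilon_i$ as her \emph{endowment}. A \emph{profile} is a tuple
$P=(P_1,\dots,P_n)$ of multisets $P_i\subseteq\epsilon_i$. Its \emph{outcome}
is $\out(P)=\biguplus_i P_i$. It \emph{satisfies} Player~$i$ when
$\out(P)\vdash\gamma_i$.
\end{definition}

With \emph{dichotomous} preferences, Player~$i$ strongly prefers $Q$ to $P$
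when $Q$ satisfies her and $P$ does not. With \emph{parsimonious} preferences,
she does so in one further case: when $Q_i\subsetneq P_i$ and she is satisfied
by both profiles or by neither.

\begin{definition}
A profile $P$ is a \emph{Nash equilibrium} when no player $i$ strongly prefers
to $P$ a profile that differs from $P$ only in component $i$.
\end{definition}

A \emph{redistribution} of $\epsilon$ is a tuple of endowments $\epsilon'$ with
$\biguplus_i\epsilon'_i=\biguplus_i\epsilon_i$. It defines a game
$G^{\epsilon'}$ with the same goals. Each of the following problems takes as
input a game $G^\epsilon$ and a profile $P$ of it, with multisets written as
lists.
\begin{itemize}
\item \textsf{NASH EQUILIBRIUM} (\NE). Is $P$ a Nash equilibrium of
  $G^\epsilon$?
\item \textsf{RATIONAL ELIMINATION} (\RE). For some redistribution
  $\epsilon'$, does $G^{\epsilon'}$ have no Nash equilibrium with outcome
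  $\out(P)$?
\item \textsf{RATIONAL CONSTRUCTION} (\RC). For some redistribution
  $\epsilon'$, does $G^{\epsilon'}$ have a Nash equilibrium with outcome
  $\out(P)$?
\end{itemize}

\section{Dichotomous and parsimonious preferences}\label{sec:prefs}

Fix either logic and either kind of preferences.

\subsection{Hardness}

\begin{proposition}\label{prop:hard}
\NE, \RE\ and \RC\ are \PSPACE-hard, even when there is one player, her
endowment is one formula, and the given profile is empty.
\end{proposition}
\begin{proof}
For a formula $A$, let $G_A$ be the one-player game with goal $A$ and endowment
$\{A\}$, and let $P=(\emptyset)$. The only other profile is $(\{A\})$. It
satisfies the player by (ax), and it is not a smaller contribution. So she
strongly prefers it to $P$ iff $\emptyset\not\vdash A$. Moreover, the only
redistribution is the original endowment, and $P$ is the only profile with
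empty outcome. Hence, on input $(G_A,P)$,
\begin{equation}\label{eq:game}
\emptyset\vdash A
\iff \text{\NE\ answers yes}
\iff \text{\RC\ answers yes}
\iff \text{\RE\ answers no}.
\end{equation}
By Proposition~\ref{prop:qbf}, the map $\Phi\mapsto(G_{T(\Phi)},P)$ reduces the
truth of QBFs to \NE\ and to \RC, and their falsity to \RE. Falsity is also
\PSPACE-hard, because \PSPACE\ is closed under complement.
\end{proof}

\subsection{Algorithms}

\begin{proposition}\label{prop:easy}
\NE, \RE\ and \RC\ are in \PSPACE.
\end{proposition}
\begin{proof}
Let the endowments contain $m$ formula occurrences in all. A redistribution is
described by an owner for each occurrence. Given the owners, a profile is
described by $m$ bits. Both can thus be enumerated in polynomial space.

To decide \NE, compare $P$ with every unilateral deviation of every player. A
comparison takes an inclusion test and two provability tests, which need
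polynomial space by Proposition~\ref{prop:search}. To decide \RC\ and \RE, go
through the redistributions $\epsilon'$. For each one, search the profiles of
$G^{\epsilon'}$ for a Nash equilibrium with outcome $\out(P)$. The answer to
\RC\ is yes iff one of these searches succeeds, and the answer to \RE\ is yes
iff one of them fails. The three nested loops reuse their space.
\end{proof}

\section{An example}\label{sec:example}

Let $M=(x\land y)\lor(\bar x\land\bar y)$. The sentence
$\exists x\forall y\,M$ is false. One might try to encode its existential
quantifier by simply offering a choice, as in
\[
(x\with\bar x)\multimap\bigl((y\oplus\bar y)\multimap T(M)\bigr).
\]
But this formula is provable. The prover leaves $x\with\bar x$ untouched,
splits cases on $y\oplus\bar y$, and then picks the matching token in each
case. With our encoding she must instead prove
\[
x,\bar x\vdash(x\oplus\bar x)\otimes\bigl((y\oplus\bar y)\multimap T(M)\bigr).
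\]
She cannot reach $y\oplus\bar y$ before applying $\otimes$R, which costs her a
token. If she keeps $x$, she fails in the case $\bar y$. If she keeps $\bar x$,
she fails in the case $y$.

\section{Conclusions}\label{sec:conclusions}

\paragraph{Summary of the complexity results.}
Propositions~\ref{prop:hard} and~\ref{prop:easy} together prove Troquard's
theorem.

\begin{theorem}\label{thm:main}
For individual resource games over propositional MALL, with or without
weakening, and under either dichotomous or parsimonious preferences, each of
\textsf{NASH EQUILIBRIUM}, \textsf{RATIONAL ELIMINATION} and
\textsf{RATIONAL CONSTRUCTION} is \PSPACE-complete under polynomial-time
many-one reductions.
\end{theorem}

\paragraph{Comparison with the related literature.}
In~\cite{Troquard} the theorem is assembled from separate bounds for each
problem and each kind of preferences. Three of the six lower bounds use
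two-player games, and the upper bounds for \RE\ pass through a lemma on giving
all the resources to one player. The game $G_A$ is taken from that paper, which
uses it for dichotomous \RC\ and parsimonious \NE. So is the observation that
parsimony does not affect whether the empty profile is an equilibrium. The
longer analysis there also gives finer upper bounds for weaker logics, such as
MLL and MULT, which we do not address.

The complexity of MALL is due to Lincoln, Mitchell, Scedrov and
Shankar~\cite{LMSS}, who enforce the order of the quantifiers with auxiliary
atoms acting as locks and keys. Das~\cite{Das} uses extension variables in the
manner of Statman~\cite{Statman}, together with focussed proofs. He treats the
affine logic first and then transfers the result to the linear one, obtaining
complete fragments for each level of the polynomial hierarchy. Hor\v{c}\'{\i}k
and Terui~\cite{HT} prove hardness for all consistent substructural logics with
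the disjunction property. Our encoding has no auxiliary atoms, and its
verification needs neither focussing nor permutations of rules.

The first four clauses of $T$ use familiar devices: tokens for literals, $\top$
to absorb leftovers, and a disjunctive hypothesis for $\forall$. The saving
comes from the clause for $\exists$, which we have not seen used for MALL. The
general idea of simulating Boolean quantifiers by extending and splitting a
resource is older. It appears in the lower bounds of Calcagno, Yang and
O'Hearn~\cite{CYO} for Separation Logic.

\paragraph{Perspectives.}
Equivalence~\eqref{eq:game} uses only (ax), so it holds in other logics too.
In particular, it calls for a second look at First-Order MALL, for which all
three problems are stated in~\cite{Troquard} to be
$\mathsf{NEXPTIME}$-complete. Provability in linear First-Order MALL is
$\mathsf{NEXPTIME}$-hard~\cite{LS}, so \RE\ is $\mathsf{coNEXPTIME}$-hard for
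that logic. Its membership in $\mathsf{NEXPTIME}$ would therefore imply
$\mathsf{NEXPTIME}=\mathsf{coNEXPTIME}$. We do not determine the exact
complexity of the first-order problems.

\appendix
\section{Sequent rules of Affine MALL}\label{sec:rules}

These are the standard rules. Exchange is implicit in the use of multisets, and
$j$ ranges over $\{0,1\}$.

{\small
\allowdisplaybreaks
\begin{gather*}
\srule{}{A\vdash A}{ax}\qquad
\srule{\Gamma\vdash A,\Delta\quad\Gamma',A\vdash\Delta'}
      {\Gamma,\Gamma'\vdash\Delta,\Delta'}{cut}\qquad
\srule{\Gamma\vdash\Delta}{\Gamma,A\vdash\Delta}{W}\qquad
\srule{\Gamma\vdash\Delta}{\Gamma\vdash A,\Delta}{W}\\[1.5ex]
\srule{\Gamma\vdash A,\Delta}{\Gamma,\lineg A\vdash\Delta}{\lineg L}\qquad
\srule{\Gamma,A\vdash\Delta}{\Gamma\vdash\lineg A,\Delta}{\lineg R}\qquad
\srule{}{\Gamma,\mathbf{0}\vdash\Delta}{\mathbf{0}L}\qquad
\srule{}{\Gamma\vdash\top,\Delta}{\top R}\\[1.5ex]
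\srule{\Gamma\vdash\Delta}{\Gamma,\mathbf{1}\vdash\Delta}{\mathbf{1}L}\qquad
\srule{}{\vdash\mathbf{1}}{\mathbf{1}R}\qquad
\srule{}{\bot\vdash}{\bot L}\qquad
\srule{\Gamma\vdash\Delta}{\Gamma\vdash\bot,\Delta}{\bot R}\\[1.5ex]
\srule{\Gamma,A,B\vdash\Delta}{\Gamma,A\otimes B\vdash\Delta}{\otimes L}\qquad
\srule{\Gamma\vdash A,\Delta\quad\Gamma'\vdash B,\Delta'}
      {\Gamma,\Gamma'\vdash A\otimes B,\Delta,\Delta'}{\otimes R}\\[1.5ex]
\srule{\Gamma,A\vdash\Delta\quad\Gamma',B\vdash\Delta'}
      {\Gamma,\Gamma',A\parr B\vdash\Delta,\Delta'}{\parr L}\qquad
\srule{\Gamma\vdash A,B,\Delta}{\Gamma\vdash A\parr B,\Delta}{\parr R}\\[1.5ex]
\srule{\Gamma\vdash A,\Delta\quad\Gamma',B\vdash\Delta'}
      {\Gamma,\Gamma',A\multimap B\vdash\Delta,\Delta'}{\multimap L}\qquad
\srule{\Gamma,A\vdash B,\Delta}
      {\Gamma\vdash A\multimap B,\Delta}{\multimap R}\\[1.5ex]
\srule{\Gamma,A_j\vdash\Delta}{\Gamma,A_0\with A_1\vdash\Delta}{\with L}\qquad
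\srule{\Gamma\vdash A,\Delta\quad\Gamma\vdash B,\Delta}
      {\Gamma\vdash A\with B,\Delta}{\with R}\\[1.5ex]
\srule{\Gamma,A\vdash\Delta\quad\Gamma,B\vdash\Delta}
      {\Gamma,A\oplus B\vdash\Delta}{\oplus L}\qquad
\srule{\Gamma\vdash A_j,\Delta}{\Gamma\vdash A_0\oplus A_1,\Delta}{\oplus R}
\end{gather*}
}

\end{document}
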